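# Optimal Adversarial Generalization Bounds for Graph Neural Networks from One Perturbation per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao et al. (2025) bound the adversarial generalization gap of a general class of Graph Neural Networks (GNNs) by adding the entropy of the perturbation set to the entropy of the class at a fixed perturbation. We show that this bound is false, and we find the optimal bound of this kind. It suffices to measure the class at one fixed perturbation per node, but the two entropies must be multiplied. We also settle the case typical of norm-bounded networks. If the Rademacher complexity at fixed perturbations is $\Gamma/\sqrt s$ on $s$ nodes, a $d$-dimensional Lipschitz attack of strength $\Lambda$ adds $O(\xi\log(1+\Lambda/\xi))$ to the gap bound, where $\xi=\Gamma\sqrt{d/s}$. Both bounds hold uniformly over the class and are attained up to absolute constants. They give width-independent guarantees for GCN, APPNP and GCNII.

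## 1. Introduction

Small changes to node features or edges can alter the predictions of a GNN. Adversarial training responds by minimizing the worst-case loss on the labeled nodes. To justify it, one needs to know that this loss is similar on the unlabeled nodes.

The difficulty is that the worst perturbation depends on the model. Mustafa et al. (2022) replace the perturbation set by a grid of $k$ points, with $k$ exponential in the feature dimension $d$, and cover the model class on all $nk$ perturbed inputs at once. The main theorem of Cao et al. (2025, Theorem 4.8) aims at more: a bound that uses only the $n$ nodes at a fixed perturbation. Their bound fails, however. There are classes for which it tends to zero while the gap equals one.

We prove the correct form of this reduction and show that it is optimal. Table 1 compares it with earlier bounds. The contributions are as follows.

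- We bound the gap through the complexity of the class at **one perturbation per node**. The attack costs a factor $\sqrt{\log 2k}$ inside the entropy integral, with no further logarithm. This holds for arbitrary attacks, including topology attacks.
- For classes with Rademacher complexity of order $s^{-1/2}$, we determine the exact worst-case cost of a Lipschitz attack, including its logarithmic factor.
- We give counterexamples to Theorem 4.8 of Cao et al., and we remove the width from their bounds for GCN, APPNP and GCNII.

*Table 1.* Uniform bounds for general real-valued classes ($k$: grid size; $a>0$: any fixed constant).

| Reference | Complexity measured on | Cost of the attack |
|---|---|---|
| Foster and Rakhlin (2019) | worst-case inputs | factor $\sqrt k\,\mathrm{polylog}\,n$ |
| Mustafa et al. (2022), with Rudelson and Vershynin (2006) | all $nk$ perturbed inputs | factor $(\log nk)^{1/2+a}$ |
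| Cao et al. (2025) | one shared perturbation | additive $\sqrt{\log k}$ (false) |
| This paper | one perturbation per node | factor $\sqrt{\log 2k}$ (optimal) |

## 2. Related Work

**Adversarial generalization of networks.** Xiao et al. (2024) bound the adversarial Rademacher complexity of feedforward networks. For graph models there are analyses through transductive Rademacher complexity (Wen et al., 2025) and PAC-Bayes (Liang et al., 2026). These results concern particular architectures, whereas our main theorem applies to any class.

**Maxima over perturbations.** For binary classes, $k$ perturbations multiply the VC dimension by $O(\log k)$ (Attias et al., 2022). For real-valued classes, Attias and Kontorovich (2024) obtain fat-shattering bounds with a factor $\log^2$ or $\log^{1+a}$ and ask whether one logarithm suffices. Another route uses sup-norm entropy estimates (Rudelson and Vershynin, 2006; see Aiyer et al., 2026, for sharp asymptotics in the number of points). That route needs the dimension of the class on all perturbed inputs, which can be exponentially larger than the dimension used here (Remark 4.8).

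**Sources of the technique.** Montasser (2026) showed that bagging (Breiman, 1996) learns VC classes robustly, by reducing to one fixed perturbation per example. Hanneke and Shaeiri (2026) obtained optimal rates. Those guarantees concern particular learners. We use their idea, together with the stability of bagging (Soloff et al., 2024), as a decoder inside a proof of uniform convergence. The proof also draws on chained mutual information (Asadi et al., 2018) and the entropy telescoping of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Its new ingredient is a chain of posterior resamplings that pays for the entropy of the attack once across all scales. The lower bounds build on the idea of giving each model a private perturbation (Montasser et al., 2019).

## 3. Preliminary

Fix a graph with $n$ nodes, adjacency matrix $A$, features $X\in\mathbb R^{n\times d}$ and labels $y_i$. A uniformly random set of $m$ nodes is used for training, and the other $u=n-m$ nodes for testing. Put $s=\min(m,u)$.

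As in Cao et al., the attack set is $\mathcal B=[-\theta,\theta]^d$ unless stated otherwise, and $f_i(\delta)$ is the output of $f\in\mathcal F$ at node $i$ after $\delta$ is added to the features. Write

$$h_f(i,\delta)=\ell(f_i(\delta),y_i)\in[0,M],\qquad L_i(f)=\sup_{\delta\in\mathcal B}h_f(i,\delta).$$

Let $\widetilde R_m(f)$ and $\widetilde R_u(f)$ be the averages of $L_i(f)$ over the training and test nodes. Set

$$Gen(f)=|\widetilde R_m(f)-\widetilde R_u(f)|,\qquad \mathcal L_{adv}=\{i\mapsto L_i(f):f\in\mathcal F\}.$$

These definitions also make sense for arbitrary, node-dependent attack sets. Throughout, $\sigma_i$ are independent uniform signs and $C,c$ are positive absolute constants.

A class *$\epsilon$-shatters* a set $I$ if there are levels $t_i$ such that, for each $T\subseteq I$, some member is at least $t_i+\epsilon$ on $T$ and at most $t_i-\epsilon$ on $I\setminus T$. The largest such $|I|$ is denoted $\mathrm{fat}_\epsilon$.

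**Definition 3.1.** An *assignment* $\boldsymbol\delta=(\delta_1,\dots,\delta_n)$ fixes one perturbation for each node, independently of the model.

- $V(\epsilon)$ is the maximum over assignments of $\mathrm{fat}_\epsilon\{i\mapsto h_f(i,\delta_i):f\in\mathcal F\}$.
- $\mathcal N(\epsilon)$ is the maximum over assignments of the $(\epsilon,\|\cdot\|_\infty)$-covering number of $\{(f_i(\delta_i))_{i\le n}:f\in\mathcal F\}$.
- $\Gamma>0$ is any number such that $\mathbb E\sup_f\sum_i\sigma_ia_ih_f(i,\delta_i)\le\Gamma\|a\|_2$ for all assignments and all $a\in\mathbb R^n$.
- $k(\epsilon)$ is the least $k$ such that each node $i$ has a set $\mathcal C_i$ of at most $k$ perturbations with $\max_{\delta\in\mathcal C_i}h_f(i,\delta)\ge L_i(f)-\epsilon$ for all $f$.

The first three quantities are ordinary, non-adversarial complexities.

## 4. Main Results

We first treat a general class and then three architectures. Proofs are in Appendix A.

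### 4.1. Generalization Analysis for a General Class

We use the two assumptions of Cao et al.

**Assumption 4.1.** $\|f_i(\delta)-f_i(\delta')\|_\infty\le K_f\|\delta-\delta'\|_\infty$ for all $f,i,\delta,\delta'$.

**Assumption 4.2.** The loss is $C_\ell$-Lipschitz in its first argument with respect to $\|\cdot\|_\infty$.

*Remark 4.3.* Put $\Lambda=\theta C_\ell K_f$. Under these assumptions,

$$k(\epsilon)\le\lceil\Lambda/\epsilon\rceil^d,\qquad V(\epsilon)\le\log_2\mathcal N\big(\epsilon/(2C_\ell)\big).\tag{1}$$

The first inequality uses a uniform grid. The second holds because $V$ shattered nodes give $2^V$ output vectors at pairwise distance at least $2\epsilon/C_\ell$.

The central step is the following inequality for maxima.

**Lemma 4.4.** *Let $\mathcal H\subset\mathbb R^{N\times k}$ be bounded, with $0\le\max_xh(i,x)\le\Lambda$ for all $h\in\mathcal H$ and $i\in[N]$. Let $0<\mu\le\Lambda/2$ and $0<\Gamma\le\mu\sqrt N$. Suppose that for all $x_1,\dots,x_N\in[k]$ and $a\in\mathbb R^N$,*

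$$\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_ia_ih(i,x_i)\le\Gamma\|a\|_2+\mu\|a\|_1.\tag{2}$$

*Then, with $J=\lceil\log_2(\Lambda/\mu)\rceil$,*

$$\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_i\max_xh(i,x)\le15\mu N+33\,\Gamma\sqrt{NJ\log(2^{J+1}k)}.$$

Applied at one scale, it controls the dimension of the adversarial loss class.

**Lemma 4.5.** *For arbitrary attack sets and every $\epsilon>0$,*

$$\mathrm{fat}_\epsilon(\mathcal L_{adv})\le C\,V(c\epsilon)\log\big(2k(\epsilon)\big).$$

*Remark 4.6.* Lemma 4.5 replaces Lemma 4.6 of Cao et al. Treating an index $j\in[k]$ as the perturbation, it also gives

$$\mathrm{fat}_\epsilon\{\max_jf_j:f_j\in\mathcal F_j\}\le C\log(2k)\sum_j\mathrm{fat}_{c\epsilon}(\mathcal F_j).$$

For maxima, this is the single logarithm sought by Attias and Kontorovich (2024), at the cost of a constant factor in the scale.

**Theorem 4.7.** *Let $\eta\in(0,1)$ and $Q=M\sqrt{8\log(2/\eta)/s}$. With probability at least $1-\eta$, the following hold for all $f\in\mathcal F$.*

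*(a) For arbitrary attack sets,*

$$Gen(f)\le Q+C\inf_{0<\mu\le M}\Big(\mu+\frac1{\sqrt s}\int_\mu^M\sqrt{V(\epsilon)\log\big(2k(\epsilon)\big)}\,d\epsilon\Big).$$

*Under Assumptions 4.1 and 4.2, the integrand is at most*

$$\sqrt{\big(1+d\log\lceil\Lambda/\epsilon\rceil\big)\,\log_2\mathcal N\big(\epsilon/(2C_\ell)\big)}.$$

*(b) Under Assumptions 4.1 and 4.2, with $\xi=\Gamma\sqrt{d/s}$,*

$$Gen(f)\le Q+\frac{2\Gamma}{\sqrt s}+C\,\xi\log\Big(1+\frac\Lambda\xi\Big).$$

*Remark 4.8.* Consider all $[0,\Lambda]$-valued losses that are $(\Lambda/\theta)$-Lipschitz in $\delta$ and vanish at all nodes but one. Here $V\le1$ and we may take $\Gamma=\Lambda$. On the extended dataset of Mustafa et al., the same class has dimension at least $2^d$ at scale $c\Lambda$. Using one perturbation per node can thus save an exponential factor.

Part (a) also covers topology attacks, which Cao et al. leave open. Allowing $t$ edge flips adds at most $2t\log n$ to the bound on $\log k(\epsilon)$, provided Assumption 4.1 holds on each admissible graph.

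*Remark 4.9.* Norm-bounded classes typically have $V(\epsilon)\asymp\Gamma^2/\epsilon^2$. An entropy integral then gives $\xi\log^{3/2}s$. Part (b) lowers the exponent to its optimal value, and its attack term vanishes as $\theta\to0$.

One may take $\Gamma=2\sup_t\sqrt t\,\mathfrak R_t$, where $\mathfrak R_t$ is the usual worst-case Rademacher complexity of the loss class on $t$ inputs. Indeed, for a unit vector $a$, repeat input $i$ exactly $\lceil na_i^2\rceil$ times. This uses at most $2n$ inputs. By Khintchine's inequality, the sum of the signs on the copies of $i$ has mean absolute value at least $|a_i|\sqrt{n/2}$. Jensen's inequality and contraction give the claim.

### 4.2. Generalization Gap for Specific GNNs

Let $P$ be the graph filter, with absolute row sums at most $g$, and let $\phi_t$ be the activations. The models studied by Cao et al. are as follows. To each we attach a constant $\kappa$, using $\rho_t,w_t$ from Assumption 4.10 below.

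**GCN.** Here $H^0=X$, $H^t=\phi_t(PH^{t-1}W_t)$ and $f=H^L$. Put $\kappa=g^L\prod_{t=1}^L\rho_tw_t$.

**APPNP.** Here $H^0=X$, $H^t=\phi_t(H^{t-1}W_t)$ and $f=\phi_L(\hat PH^{L-1})$, where the PageRank filter $\hat P$ has absolute row sums at most $\hat g$. Put $\kappa=\hat g\rho_L\prod_{t<L}\rho_tw_t$.

**GCNII.** Here $H^0=\phi_0(XW_0)$, $f=\phi_L(H^{L-1}W_L)$ and

$$H^t=\phi_t\big(((1-\alpha)PH^{t-1}+\alpha H^0)((1-\beta)I+\beta W_t)\big).$$

Put $\kappa_0=\rho_0w_0$, $\kappa_t=\rho_t(1-\beta+\beta w_t)((1-\alpha)g\kappa_{t-1}+\alpha\kappa_0)$ and $\kappa=\rho_Lw_L\kappa_{L-1}$.

**Assumption 4.10.** Each $\phi_t$ acts coordinatewise, is $\rho_t$-Lipschitz and vanishes at $0$. The entries of $X$ are bounded by $b$ in absolute value. The map $z\mapsto zW_t$ has $\ell_\infty$ operator norm at most $w_t$, that is, every column of $W_t$ has $\ell_1$ norm at most $w_t$.

**Proposition 4.11.** *Under Assumptions 4.2 and 4.10, consider any of these models with $|\mathcal Y|$ outputs and arbitrary hidden widths. With probability at least $1-\eta$, all $f$ satisfy*

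$$Gen(f)\le Q+C\,C_\ell|\mathcal Y|\,\kappa\,(b+\theta)\sqrt{\frac{d(L+\log d)}s}\,\log\Big(2+\frac sd\Big).$$

*Remark 4.12.* Propositions 4.14, 4.16 and 4.18 of Cao et al. contain the factor $v(b+\sqrt d\,\theta)$, where $v$ is the largest layer dimension and their proof takes $v\ge d$. Proposition 4.11 has no dependence on the hidden widths and grows only as $\sqrt{d\log d}$ in the feature dimension.

## 5. Optimality

In this section $m=u=n/2\ge2$ and $d\ge2$. Every class below consists of ReLU networks on an edgeless graph and satisfies Assumptions 4.1 and 4.2.

Suppose that $\theta=C_\ell=K_f=1$, the outputs lie in $[0,1]$, and the class has at most $\mathcal N_0$ output vectors at each shared perturbation. At fixed confidence, Theorem 4.8 of Cao et al. then asserts $Gen(f)=O(\sqrt{(d+\log\mathcal N_0)/n})$ for all $f$.

**Proposition 5.1.** *With these parameters, there are classes with $\sup_fGen(f)=1$ for every split, in each of the following cases.*

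1. *$d=\lceil\log_2n\rceil$ and $\mathcal N_0=2$.*
2. *$n=d^2$, and there are at most $(d+1)^d$ output vectors at every assignment.*

In both cases the asserted bound tends to zero. The first case shows that perturbations must be allowed to differ between nodes. The second shows that even then the entropies cannot be added. The error lies in their Lemma 4.6: a cover on the extended dataset must approximate a model at all grid perturbations simultaneously.

The next two results show that both parts of Theorem 4.7 are attained.

**Proposition 5.2.** *For every integer $V_0\ge1$ and every $0<\epsilon_0\le\Lambda$, there is a class with losses in $[0,\epsilon_0]$ and $V(\epsilon)\le V_0$ for all $\epsilon$, such that*

$$\mathbb E\sup_fGen(f)\ge c\,\epsilon_0\min\Big\{1,\sqrt{V_0\,d\log(1+\Lambda/\epsilon_0)/s}\Big\}.$$

For this class, the infimum in Theorem 4.7(a) is at most a constant times the same expression.

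**Proposition 5.3.** *Let $d\ge2\log_2n$, $\Gamma_0\ge\Lambda\sqrt{\log n}$ and $\xi_0=\Gamma_0\sqrt{d/s}$. There is a class with losses in $[0,\Lambda]$ for which $\Gamma=5\Gamma_0$ is valid and*

$$\mathbb E\sup_fGen(f)\ge c\,\xi_0\log(1+\Lambda/\xi_0).$$

## 6. Conclusion

The adversarial generalization gap of a GNN class is controlled by its ordinary complexity at one perturbation per node. The entropy of the attack multiplies this complexity, and Theorem 4.7 gives the optimal worst-case dependence.

The lower bounds concern the worst class of a given complexity. They do not show that Proposition 4.11 is tight, and parameter counting can be better for small networks. We also leave open the sharpness of part (b) outside the range of Proposition 5.3.

## A. Proof of Main Results

We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information in nats. For a random vector $U$, put $\|U\|_{L_2}=(\mathbb E\|U\|_2^2)^{1/2}$. Cited results are stated in Appendix B.

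### A.1. Generalization for a General Class

A *record* for row $i$ is a pair $(x,U)\in[k]\times\mathbb R$, thought of as a best attack and its value. Define

$$r_i(h;x,U)=\max\Big\{\max_{x'}h(i,x')-U,\ \ U-h(i,x)\Big\}.$$

This function is convex in $h$ and $1$-Lipschitz for the sup norm on row $i$. It also satisfies

$$r_i(h;x,U)\ge\big|\max_{x'}h(i,x')-U\big|.\tag{3}$$

We first show that a few records predict the others.

**Lemma A.1.** *Let $\mathcal K\subset\mathbb R^{N\times k}$ be compact and convex and satisfy (2). There is a map $\Phi$ from partially erased lists of records to $\mathcal K$ with the following property.*

*Let $Y_1,\dots,Y_N$ be independent, finitely valued records. Form $Z$ by keeping each one independently with probability $p\in(0,1]$ and erasing the rest. Let $Y^*$ be independent of $Z$, with the same marginals as $Y$. Then for every $h\in\mathcal K$,*

$$\Big(\mathbb E\sum_ir_i(\Phi(Z);Y_i^*)^2\Big)^{1/2}\le\Big(\mathbb E\sum_ir_i(h;Y_i)^2\Big)^{1/2}+\frac{3\Gamma}{\sqrt p}+3\mu\sqrt N.$$

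*Proof.* Let $B$ be the set of kept indices. For $T\subseteq B$, let $h_T$ minimize $\sum_{i\in T}r_i(\cdot\,;Y_i)^2$ over $\mathcal K$, with ties broken using only $T$ and its records. Define

$$\Phi(Z)=\Phi_B=\mathbb E_Th_T,$$

where $T$ is a uniform subset of $B$. For $i\in B$, put $\Psi_i=\mathbb E_T[h_T\mid i\in T]$. Let $\varepsilon_i=1$ if $i\in T$ and $\varepsilon_i=-1$ otherwise. These signs are independent and uniform, and

$$\Phi_B-\Phi_{B\setminus i}=\tfrac12(\Psi_i-\Phi_{B\setminus i})=\mathbb E_T[\varepsilon_ih_T].$$

Let $a_i$ be an entry of largest absolute value in row $i$ of this array, and let $x_i$ be its column. Put $a_i=0$ for $i\notin B$. Neither $a$ nor the $x_i$ depend on $T$, so (2) gives

$$\|a\|_2^2=\mathbb E_T\sum_{i\in B}\varepsilon_ia_ih_T(i,x_i)\le\Gamma\|a\|_2+\mu\sqrt{|B|}\,\|a\|_2.$$

Hence $\|a\|_{L_2}\le D:=\Gamma+\mu\sqrt{pN}$.

By convexity of $r_i^2$ and the choice of $h_T$,

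$$\sum_{i\in B}r_i(\Psi_i;Y_i)^2\le2\,\mathbb E_T\sum_{i\in T}r_i(h_T;Y_i)^2\le2\,\mathbb E_T\sum_{i\in T}r_i(h;Y_i)^2=\sum_{i\in B}r_i(h;Y_i)^2.$$

On row $i$, the arrays $\Psi_i$ and $\Phi_{B\setminus i}$ differ by at most $2|a_i|$. Minkowski's inequality gives

$$\Big(\mathbb E\sum_{i\in B}r_i(\Phi_{B\setminus i};Y_i)^2\Big)^{1/2}\le\Big(p\,\mathbb E\sum_{i=1}^Nr_i(h;Y_i)^2\Big)^{1/2}+2D.$$

The array $\Phi_{B\setminus i}$ is independent of $(Y_i,\mathbf 1\{i\in B\})$. The square of the left side therefore equals $p\sum_{i=1}^N\mathbb E\,r_i(\Phi_{B\setminus i};Y_i^*)^2$. Divide the inequality by $\sqrt p$. Replacing $\Phi_{B\setminus i}$ by $\Phi_B$ then costs at most $D$, and $2D/\sqrt p+D\le3D/\sqrt p$. ∎

***Proof of Lemma 4.4.*** Passing to the closure of $\mathcal H$, choose a maximizer $h_\sigma$ for each $\sigma$. Let $\mathcal K$ be the convex hull of these maximizers. It satisfies (2).

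Let $x_i$ maximize $h_\sigma(i,\cdot)$, and let $U_i$ be the maximum rounded down to a multiple of $\mu$. The record $Y_i=(x_i,U_i)$ is a function of $\sigma$ and takes at most $K=2^{J+1}k$ values. The quantity to be bounded is at most $\mu N+\mathbb E\langle\sigma,U\rangle$.

*Step 1: a chain of resampled records.* Put $Z_0=\sigma$ and $p_j=4^{-j}\Gamma^2/(\mu^2N)\le1$. For $j=1,\dots,J$, generate $Z_j$ from $Z_{j-1}$ as follows. Independently for each $i$, draw a record from the conditional law of $Y_i$ given $Z_{j-1}$, and keep it with probability $p_j$. Let $Z_{J+1}$ be constant. Then $Z_0\to Z_1\to\dots\to Z_{J+1}$ is a Markov chain of finitely valued variables.

*Step 2: prediction error.* Put $G_0=h_\sigma$, $G_j=\Phi(Z_j)$ and

$$e_j=\Big(\mathbb E\sum_ir_i(G_j;Y_i)^2\Big)^{1/2}.$$

Then $e_0\le\mu\sqrt N$. Given $Z_{j-1}$, the array $G_{j-1}$ is fixed, and $Y$ is independent of $Z_j$ with the same marginals as the resampled records. Applying Lemma A.1 conditionally and then Minkowski's inequality gives

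$$e_j\le e_{j-1}+3(2^j+1)\mu\sqrt N.$$

Thus $e_j\le(6\cdot2^j+3j-5)\mu\sqrt N\le7\cdot2^j\mu\sqrt N$.

Let $\bar U_j=\mathbb E[U\mid Z_j]$. Conditional expectation is the best predictor in $L_2$, so (3) yields

$$\|U-\bar U_j\|_{L_2}\le7\cdot2^j\mu\sqrt N,\qquad1\le j\le J+1.\tag{4}$$

For $j=J+1$ we used $0\le U_i\le\Lambda\le2^J\mu$ instead.

*Step 3: information.* Put $I_j=\mathsf I(Z_j;Z_{j-1})$ and $\chi_j=\sum_i\mathsf H(Y_i\mid Z_j)$. By data processing, $0=\chi_0\le\dots\le\chi_{J+1}\le N\log K$. We claim that

$$I_j\le I_{j+1}+p_j(\chi_{j+1}-\chi_{j-1}),\qquad1\le j\le J.\tag{5}$$

Starting from $Z_{j-1}$, run two steps of the chain again with fresh randomness, and call the result $Z'_{j+1}$. The chain rule gives

$$I_j\le\mathsf I(Z'_{j+1};Z_{j-1})+\mathsf I(Z_j;Z_{j-1}\mid Z'_{j+1}).$$

The first term is at most $I_{j+1}$, by data processing. Given $Z_{j-1}$, the coordinates $Z_{j,i}$ are independent of each other and of $Z'_{j+1}$. The second term is therefore at most

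$$\sum_i\big[\mathsf H(Z_{j,i}\mid Z'_{j+1})-\mathsf H(Z_{j,i}\mid Z_{j-1})\big]=p_j\sum_i\big[\mathsf H(\tilde Y_i\mid Z'_{j+1})-\mathsf H(\tilde Y_i\mid Z_{j-1})\big],$$

where $\tilde Y_i$ is the resampled record before erasure. The triple $(\tilde Y_i,Z_{j-1},Z'_{j+1})$ has the same law as $(Y_i,Z_{j-1},Z_{j+1})$. This proves (5).

Since $I_{J+1}=0$, iterating (5) and telescoping gives

$$\sum_{j=1}^J4^jI_j\le\frac43\sum_{l=1}^J4^lp_l(\chi_{l+1}-\chi_{l-1})\le\frac83\,\frac{\Gamma^2}{\mu^2}\log K.\tag{6}$$

*Step 4: chaining.* We have $\bar U_0=U$, and $\bar U_{J+1}$ is constant. Hence

$$\mathbb E\langle\sigma,U\rangle=\sum_{j=0}^J\mathbb E\langle\sigma,\bar U_j-\bar U_{j+1}\rangle.$$

By (4), the term $j=0$ is at most $14\mu N$. For $j\ge1$, the Markov property lets us replace $\sigma$ by $\mathbb E[\sigma\mid Z_j]$. Pinsker's inequality and the independence of the signs give

$$\|\mathbb E[\sigma\mid Z_j]\|_{L_2}^2\le2\sum_i\mathsf I(\sigma_i;Z_j)\le2\,\mathsf I(\sigma;Z_j)\le2I_j.$$

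Also $\bar U_j-\bar U_{j+1}=\mathbb E[U-\bar U_{j+1}\mid Z_j,Z_{j+1}]$, whose $L_2$ norm is at most $14\cdot2^j\mu\sqrt N$ by (4). By Cauchy–Schwarz and (6), the terms with $j\ge1$ sum to at most

$$14\mu\sqrt{2N}\sum_{j=1}^J2^j\sqrt{I_j}\le14\sqrt{16/3}\;\Gamma\sqrt{NJ\log K}\le33\,\Gamma\sqrt{NJ\log K}.\qquad∎$$

***Proof of Lemma 4.5.*** Suppose that $\mathcal L_{adv}$ $\epsilon$-shatters $N\ge1$ nodes with levels $t_i$. Index each set $\mathcal C_i$ of Definition 3.1 by $[k]$, where $k=k(\epsilon)$, repeating elements if needed. Let $\mathcal H$ consist of the arrays

$$(h_f(i,x)-t_i+\epsilon)/\epsilon,\quad\text{clipped to }[0,1].$$

Their row maxima include every vector in $\{0,1\}^N$. The left side of Lemma 4.4 thus equals $N/2$.

Take $\Lambda=1$ and $\mu=2^{-6}$, so $J=6$. Fix columns $x_1,\dots,x_N$ and a vector $a\ne0$. Clipping does not increase the fat-shattering dimension. By Lemma B.1, the vectors $(h(i,x_i))_i$ have a $\mu$-net of size at most $e^{CV}$ in $L_2(|a|/\|a\|_1)$, where $V=V(c\epsilon)$. We may take $c\le1/2$. Then $V\ge1$, since some entry takes both values $0$ and $1$.

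Passing to the net changes the sum in (2) by at most $\mu\|a\|_1$. The sub-Gaussian maximal inequality on the net then gives (2) with $\Gamma^2=2CV$.

If $\Gamma>\mu\sqrt N$, then $N<2^{12}\Gamma^2$. Otherwise Lemma 4.4 gives

$$N/2\le15N/64+33\,\Gamma\sqrt{6N\log(128k)}.$$

In both cases $N\le C'V\log(2k)$. ∎

***Proof of Theorem 4.7.*** Define

$$\mathcal R=\max_{|I|=s}\frac1s\,\mathbb E\sup_f\sum_{i\in I}\sigma_iL_i(f).$$

Consider either one-sided supremum $\sup_f\pm(\widetilde R_m(f)-\widetilde R_u(f))$. By Jensen's inequality, its mean does not decrease when the larger side of the split is replaced by a random $s$-subset of itself. Pair the two $s$-sets at random. Swaps within pairs preserve the distribution, so the mean is at most $2\mathcal R$.

Exchanging a training node and a test node changes the supremum by at most $2M/s$. Revealing the $s$ nodes of the smaller side one at a time therefore gives a martingale with increments at most $2M/s$. By Azuma's inequality and a union bound, with probability at least $1-\eta$,

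$$\sup_fGen(f)\le2\mathcal R+Q.$$

*(a)* Apply Lemma B.2 to $\mathcal L_{adv}$ restricted to $I$, and insert Lemma 4.5. Use $k(\epsilon)\le k(c\epsilon)$ and rescale $\epsilon$ and $\mu$. The integrand vanishes for $\epsilon>M$. The last claim follows from (1).

*(b)* Write $L_i(f)=h_f(i,0)+\sup_\delta(h_f(i,\delta)-h_f(i,0))$. The first term contributes at most $\Gamma/\sqrt s$ to $\mathcal R$. The second lies in $[0,\Lambda]$. If $\Lambda\le4\xi$, it contributes at most $\Lambda\le C\xi\log(1+\Lambda/\xi)$.

Otherwise put $\mu=2\xi$ and $J=\lceil\log_2(\Lambda/\mu)\rceil$. Restrict $\delta$ to the grid from (1) together with $0$. This costs at most $\mu$ per node and leaves $k\le2^{Jd+1}$ perturbations, so $\log(2^{J+1}k)\le3Jd$. The arrays $h_f(i,\delta)-h_f(i,0)$ satisfy (2) with constant $2\Gamma\le\mu\sqrt s$. By Lemma 4.4, the second term contributes at most

$$16\mu+66\,\Gamma J\sqrt{3d/s}\le C\xi\log(1+\Lambda/\xi).\qquad∎$$

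### A.2. Proofs for Specific GNNs

***Proof of Proposition 4.11.*** We adapt the peeling argument of Golowich et al. (2018). Call a class $\mathcal G$ of real functions of $z=(i,\delta)$ *$(D,\lambda)$-bounded* if, for all finite lists $(z_l)$ and $(a_l)$,

$$\mathbb E\exp\Big(\sup_{\psi\in\mathcal G}\sum_l\sigma_la_l\psi(z_l)\Big)\le De^{\lambda^2\|a\|_2^2/2}.$$

By Jensen's inequality and rescaling of $a$, the mean of the supremum is then at most $\lambda\|a\|_2\sqrt{2\log D}$. The $d$ perturbed feature coordinates form a $(d,b+\theta)$-bounded class. The network operations change the parameters as follows.

- Linear combinations with $\ell_1$ norm at most $w$ give $(2D,w\lambda)$. The new supremum is $w$ times the larger of the suprema for $a$ and $-a$.
- An activation gives $(D,\rho_t\lambda)$, by Lemma B.3(i).
- Aggregation gives $(D,g\lambda)$. Write $\sum_jP_{ij}\psi(j,\delta)=\mathbb E[t\,\psi(j,\delta)]$ for a random pair $(t,j)$ with $|t|\le g$, and apply Jensen's inequality.
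- A sum of two classes gives $(\max(D_1,D_2),\lambda_1+\lambda_2)$, by Hölder's inequality with exponents $(\lambda_1+\lambda_2)/\lambda_1$ and $(\lambda_1+\lambda_2)/\lambda_2$.

Each output coordinate therefore lies in a $(2^{L+1}d,\kappa(b+\theta))$-bounded class. By Lemma B.3(ii), we may take

$$\Gamma=2C_\ell|\mathcal Y|\,\kappa\,(b+\theta)\sqrt{\log(2^{L+1}d)}.$$

Lipschitz constants in $\delta$ obey the same recursion as $\lambda$, starting from $1$, so we may take $K_f=\kappa$. Hence $\Lambda\le\Gamma$ and $\Lambda/\xi\le\sqrt{s/d}$. Now apply Theorem 4.7(b). ∎

### A.3. Proofs of Optimality

Put $K=\Lambda/\theta$. Below we specify nonnegative functions $h(i,\cdot)$ built from affine maps, maxima, minima and sums, and supported in $\|\delta\|_\infty\le2\theta$.

To realize them, take an edgeless graph with features $X_i=(4\theta i,0,\dots,0)$, labels $0$ and the absolute loss. The function $f(z)=\sum_ih(i,z-X_i)$ is a ReLU network with biases. Its loss at $X_i+\delta$ is $h(i,\delta)$ for every $\delta\in\mathcal B$.

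For $2\le N\le n$, partition the nodes into $N$ groups whose sizes differ by at most one. Let $\mathcal T(N)$ be the set of vectors $\tau\in\{0,1\}^n$ that are constant on each group. We claim that

$$\mathbb E\max_{\tau\in\mathcal T(N)}\frac1m\Big(\sum_{i\text{ test}}\tau_i-\sum_{i\text{ train}}\tau_i\Big)\ge c\sqrt{N/n}.\tag{7}$$

A group of size $t\in[n/(2N),n/2]$ contributes $\mathbb E|\zeta|/m$, where $\zeta$ is its centered number of training nodes. The variance $\nu$ of $\zeta$ is at least $t/8$. By Lemma B.4, $\mathbb E\zeta^4\le3\nu^2+\nu\le11\nu^2$. Hölder's inequality gives $\mathbb E|\zeta|\ge\sqrt{\nu/11}$, and (7) follows.

***Proof of Proposition 5.2.*** The cube $\mathcal B$ contains $k_0=(\lfloor\Lambda/\epsilon_0\rfloor+1)^d$ points at pairwise distance at least $2\epsilon_0/K$. Put $t=\lfloor\log_2k_0\rfloor$ and $N=\min(n,V_0t)$. Arrange the $N$ groups into at most $V_0$ blocks of at most $t$ groups each.

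Within each block, give each pattern of $\tau$ its own point among these $k_0$. Let $z_i(\tau)$ be the point given to the pattern on the block containing $i$. For $\tau\in\mathcal T(N)$, define

$$h_\tau(i,\delta)=\tau_i\big(\epsilon_0-K\|\delta-z_i(\tau)\|_\infty\big)_+.$$

The adversarial loss is $\epsilon_0\tau_i$, so (7) gives the lower bound.

At a fixed assignment, each node has nonzero loss for at most one pattern of its block. Any $r$ nodes of one block thus have at most $r+1$ loss vectors. In particular, no two of them are shattered, so $V(\epsilon)\le V_0$. ∎

***Proof of Proposition 5.1.*** For case 1, choose distinct $z_i\in\{\pm1\}^d$ and put

$$h_\tau(i,\delta)=\tau_i(1-\|\delta-z_i\|_\infty)_+,\qquad\tau\in\{0,1\}^n.$$

A shared $\delta$ activates at most one node, so there are at most two output vectors.

For case 2, use the preceding construction with $\epsilon_0=\Lambda=1$ and $V_0=d$. It has $d$ blocks of $d$ single nodes, and hence at most $(d+1)^d$ output vectors at each assignment.

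In both cases, taking $\tau$ to be the indicator of the test set gives gap $1$. ∎

***Proof of Proposition 5.3.*** Put

$$v_0=\lfloor\Gamma_0^2/\Lambda^2\rfloor,\quad v_j=16^jv_0,\quad N_j=\min(n,dv_j),\quad J=\max\{1,\lfloor\log_{16}(n/(dv_0))\rfloor\}.$$

Models are indexed by $(\tau^1,\dots,\tau^J)\in\prod_j\mathcal T(N_j)$. There are at most $2^{2dv_j}$ prefixes of length $j$.

*Step 1: a code.* Give each prefix $\pi$ an independent uniform word $\omega_\pi\in(\{\pm1\}^d)^n$. It agrees with a fixed word in at least $8v_j$ positions with probability at most $(n2^{-d})^{8v_j}\le2^{-4dv_j}$. The probability that some word agrees this often with $n$ distinct prefixes of length $j$ is therefore at most

$$2^{dn}\big(2^{2dv_j}2^{-4dv_j}\big)^n\le2^{-dv_jn}.$$

These bounds sum to less than one. Fix words for which this happens at no level.

*Step 2: the class.* Let $r_j=4^{-j}\theta$. For a prefix $\pi$ of length $j$, with initial segments $\pi|l$, put

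$$z_{\pi,i}=\sum_{l\le j}2r_l\,\omega_{\pi|l}(i),\qquad\psi_{\pi,i}(\delta)=\min\big\{r_j,\ (2r_j-\|\delta-z_{\pi,i}\|_\infty)_+\big\}.$$

For $\tau=(\tau^1,\dots,\tau^J)$, define

$$h_\tau(i,\delta)=K\sum_{j=1}^J\tau^j_i\,\psi_{\tau|j,i}(\delta).$$

Each $\psi_{\pi,i}$ is positive on an open cube of radius $2r_j$. For $j\ge2$, this cube lies in the region where its parent function is constant and maximal. Cubes belonging to different strings of $j$ symbols are disjoint.

At almost every point, at most one summand has nonzero gradient, so $h_\tau(i,\cdot)$ is $K$-Lipschitz. All summands are maximal at $z_{\tau,i}\in\mathcal B$. Hence

$$L_i(\tau)=\Lambda\sum_j4^{-j}\tau^j_i.$$

*Step 3: the gap.* The $\tau^j$ can be chosen separately. By (7), the expected supremum of the gap is at least $c\Lambda\sum_j4^{-j}\sqrt{N_j/n}$.

If $n\ge16dv_0$, this equals $cJ\Lambda\sqrt{dv_0/n}\ge c'\xi_0\log(1+\Lambda/\xi_0)$. Otherwise $J=1$ and $N_1=n$, and it equals $c\Lambda/4\ge(c/4)\,\xi_0\log(1+\Lambda/\xi_0)$.

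*Step 4: the complexity.* Fix an assignment and a unit vector $a$. Call a prefix $\pi$ of length $j$ *heavy* if its active set $\{i:\psi_{\pi,i}(\delta_i)>0\}$ has at least $8v_j$ elements. At an active node, $\delta_i$ and $j$ determine $\omega_\pi(i)$. By Step 1, each level has fewer than $n$ heavy prefixes.

The prefix $\pi$ contributes

$$S_\pi=K\sum_i\sigma_ia_i\tau_i^j\psi_{\pi,i}(\delta_i),$$

which is sub-Gaussian with parameter $4^{-j}\Lambda$. Thus

$$\sum_j\mathbb E\max_{\pi\text{ heavy},\,|\pi|=j}|S_\pi|\le\frac\Lambda3\sqrt{2\log(2n)}\le\Gamma_0.$$

Along the prefixes of any model, the active sets decrease. If the first prefix that is not heavy has length $j$, then it and all later prefixes contribute, by Cauchy–Schwarz, at most

$$\sum_{l\ge j}4^{-l}\Lambda\sqrt{8v_j}=\tfrac43\Lambda\sqrt{8v_0}\le4\Gamma_0.$$

So $\Gamma=5\Gamma_0$ is valid. ∎

## B. Additional Lemmas

**Lemma B.1** (Mendelson and Vershynin, 2003). *Let $\mathcal G$ be a class of functions bounded by $1$. For every probability measure $\nu$ and $0<t<1$, the class contains a $t$-net in $L_2(\nu)$ of size at most $(2/t)^{C\,\mathrm{fat}_{ct}(\mathcal G)}$.*

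**Lemma B.2** (Rudelson and Vershynin, 2006, with Dudley's inequality). *For bounded $\mathcal G\subset\mathbb R^s$ and every $\mu>0$,*

$$\frac1s\,\mathbb E\sup_{\psi\in\mathcal G}\sum_i\sigma_i\psi_i\le C\Big(\mu+\frac1{\sqrt s}\int_\mu^\infty\sqrt{\mathrm{fat}_\epsilon(\mathcal G)}\,d\epsilon\Big).$$

This combines the truncated Dudley bound with their inequality $\int_t^\infty\sqrt{D(\epsilon)}\,d\epsilon\le C\int_{ct}^\infty\sqrt{\mathrm{fat}_\epsilon(\mathcal G)}\,d\epsilon$, where $D$ is the uniform $L_2$ entropy.

**Lemma B.3.** *(i) (Ledoux and Talagrand, 1991, inequality (4.20).) Let $T\subset\mathbb R^N$ be bounded, let each $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let $G$ be convex and increasing. Then*

$$\mathbb E\,G\Big(\sup_{t\in T}\sum_i\sigma_i\varphi_i(t_i)\Big)\le\mathbb E\,G\Big(\sup_{t\in T}\sum_i\sigma_it_i\Big).$$

*(ii) (Maurer, 2016.) If real functions $\psi_i$ and vector-valued functions $F_i$ satisfy $|\psi_i(f)-\psi_i(f')|\le\|F_i(f)-F_i(f')\|_2$, then*

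$$\mathbb E\sup_f\sum_i\sigma_i\psi_i(f)\le\sqrt2\,\mathbb E\sup_f\sum_{i,l}\sigma_{il}F_{il}(f).$$

**Lemma B.4** (Vatutin and Mikhailov, 1982). *Every hypergeometric random variable has the law of a sum of independent Bernoulli variables.*
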